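\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A conditional limit theorem for log-concave random walks under extreme deviation in very high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $n$ i.i.d.\ vectors with a log-concave density on $\R^d$, conditioned on the event that their mean belongs to a convex set. The set may be a single point and may lie arbitrarily far in the tail. Let $\ell=\log(3nd)$ and assume $n\ge C\ell^{15}$. It is proved that bounded functions of two disjoint blocks of $k$ summands have conditional covariance $O(k\ell/n)$, uniformly in the density and in the set. The asymptotic independence in the Gibbs principle therefore persists up to dimension $\exp(cn^{1/15})$, although it can fail in variation norm from dimension $n^2$ on. With constants depending on $r$, it is also proved that on typical samples the conditional density of a block is a tilt of the original one by a polynomial of degree $r$, up to a relative error of order $\sqrt d\,(k\ell^2/n)^{(r+1)/2}$ whenever this quantity is small. Both rates are optimal up to the powers of $\ell$.
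\end{abstract}

\section{Introduction}

Let $X_1^n:=(X_1,\dots,X_n)$ be independent random vectors with a common density $p$ on $\R^d$, and let $S_1^n$ be their sum. We are interested in the summands when $S_1^n/n$ is forced to lie in a convex set $K$. The density, the set and the dimension may all vary with $n$, and no lower bound is imposed on the probability of the conditioning event.

The Gibbs conditional principle makes two assertions about this situation: a few summands are nearly independent, and their law is nearly an exponential tilt of $p$. For fixed convex constraints this is a theorem of Csisz\'ar \cite{Cs}. Growing blocks were treated by Dembo and Zeitouni \cite{DZ}. Under a point condition and uniform regularity of the tilted family, Diaconis and Freedman \cite{DF} found the rate $k/n$ for $k$ real summands. Broniatowski and Caron \cite{BCar} improved the approximation by a Gaussian factor.

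Broniatowski and Cao \cite{BC} asked what remains of the principle under an extreme deviation, that is, for $d=1$ and $K=\{a_n\}$ or $[a_n,\infty)$ with $a_n\to\infty$. They answered for regular, nearly log-concave densities under a growth condition on $a_n$; see also \cite{BBC}. Their method is a local expansion for a triangular array of standardized tilted laws. It suggests that convexity should make the level irrelevant. We ask whether convexity also makes the number $d$ of constraints irrelevant.

Local expansions are of limited help here. The saddlepoint approximation is justified for $d^2=o(n)$ in \cite{Ka}, which improves on \cite{TR}. Moreover, the usual form of the principle is false for $d\gg n^2$. For standard Gaussian summands and $K=\{0\}$, the variable $\langle X_1,X_2\rangle$ has mean $-d/n$ and fluctuations of order $\sqrt d$. The law of $(X_1,X_2)$ is then asymptotically singular to the product of its marginals.

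We show that both assertions nevertheless survive in a suitable form. Let $p$ be log-concave, $\ell:=\log(3nd)$ and $n\ge C\ell^{15}$. Theorem \ref{indep} states that, for all measurable $f,g$ bounded by $1$,
\begin{equation}\label{i1}
\Big|\Cov\Big(f(X_1^k),\,g(X_{k+1}^{2k})\ \Big|\ S_1^n/n\in K\Big)\Big|\le C\,\frac{k\ell}{n},
\end{equation}
with a universal constant. Theorem \ref{poly} describes the conditional density $p_K$ of $X_1^k$. For each $r\ge1$, with constants now depending on $r$, there is a polynomial $Q$ of degree at most $r$ such that, under the conditional law and for $k\le cn/\ell^2$,
\begin{equation}\label{i2}
p_K(X_1^k)=\prod_{i=1}^kp(X_i)\ \exp\Big\{Q(S_1^k)+O_P\Big(\sqrt d\,\big(k\ell^2/n\big)^{(r+1)/2}\Big)\Big\}.
\end{equation}
For fixed $k$ and up to logarithms, the classical tilt thus serves until $d=n^2$, a Gaussian factor until $d=n^3$, and degree $r$ until $d=n^{r+1}$. These ranges cannot be enlarged for general convex sets.

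The conditional law is exchangeable and log-concave. Arnese and Lacker \cite{AL} proved that log-concavity and a bound on the correlation matrix make typical marginals nearly independent, when the coordinates have fixed dimension. Example \ref{common} shows that these properties do not suffice for $d\gg n$. The proof must use the fact that the summands interact only through their sum.

Section 2 contains the hypotheses and some general lemmas. Section 3 replaces the conditioning event by a smooth weight. Section 4 is the core of the paper. It shows that the potential exerted on a block by the other summands has Hessian $O(\ell/n)$ with overwhelming probability. The conditional principles and their sharpness are in Section 5, and the auxiliary proofs are in the Appendix.

We use the Kannan--Lov\'asz--Simonovits inequality, recently proved by Bizeul, Klartag and Lehec \cite{BKL} from a criterion of Song and Zhang; see also \cite{BK}. We also use Eldan's stochastic localization \cite{El}, in the form of Gaussian observations \cite{EM}, and matrix concentration from \cite{ABY,HT}. The idea that a Poincar\'e inequality makes convolution decrease Fisher information comes from \cite{ABBN,JB}. Hilbert--Schmidt bounds on Taylor coefficients of likelihood ratios, as in Section 5.2, appear for linear tilts in \cite{BKL}.

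\section{Notation and hypotheses}

The density $p$ is log-concave on $\R^d$, and $K$ is a convex set which meets the interior of $\{p>0\}$. Write $s_1^k:=x_1+\dots+x_k$. Let $\mathcal E$ be the affine space of all $x_1^n$ such that $s_1^n/n$ lies in the affine hull of $K$. The conditional law $P_K$ has density proportional to
\[
\prod_{i=1}^np(x_i)\,\mathbf 1_K(s_1^n/n)
\]
with respect to Lebesgue measure on $\mathcal E$. This covers point conditions and exceedances alike. For $k<n$, the density of $X_1^k$ under $P_K$ is denoted $p_K$.

An integer $r\ge1$ is fixed, and $c,C$ are positive constants which depend only on $r$. We assume throughout that
\begin{equation}\label{hyp}
n\ge C_0\,\ell^{15},\qquad \ell:=\log(3nd),
\end{equation}
where $C_0$ depends only on $r$ and is chosen after all other constants. In particular $n$ and $\ell$ are as large as needed.

\begin{ex}
The two examples of \cite{BC}, the Weibull density with shape parameter larger than $1$ and the density $c\exp(-e^{x-1})$ on $\R_+$, are log-concave. For them, (\ref{hyp}) only requires $n$ to be large. It puts no restriction on $a_n$.
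\end{ex}

The symbol $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm, and $\|\cdot\|$ is the operator norm. For a random number or matrix, $\|M\|_q:=(E\|M\|^q)^{1/q}$. For a family $T=(T_\beta)$ of symmetric matrices we use the norm
\[
[T]:=\Big\|\sum_\beta T_\beta^2\Big\|^{1/2}=\sup_{|v|=1}\Big(\sum_\beta|T_\beta v|^2\Big)^{1/2}.
\]
The variation distance is $d_{TV}(P,P'):=\sup_A|P(A)-P'(A)|$. The Poincar\'e constant $C_P(X)$ is the least $\alpha$ such that $\Var f(X)\le\alpha E|\nabla f(X)|^2$ for all locally Lipschitz $f$.

We rely on the following known results.
\begin{itemize}
\item[(A)] Marginals of log-concave functions are log-concave. If $X$ has density $e^{-t|x|^2/2}$ times a log-concave function, then $C_P(X)\le1/t$; see \cite{BL}.
\item[(B)] There is a universal $\kappa\ge1$ such that $C_P(X)\le\kappa\|\Cov X\|$ for every log-concave vector $X$; see \cite[Theorem 1.1]{BKL}.
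\item[(C)] A real log-concave $Y$ satisfies $\|Y\|_4\le C\|Y\|_2$, and $P(|Y|\le y)\ge2/3$ implies $\|Y\|_2\le Cy$. If $f$ is $1$-Lipschitz, then $\|f(X)-Ef(X)\|_q\le Cq\,C_P(X)^{1/2}$; see \cite{BGVV}.
\end{itemize}

The next four lemmas are proved in the Appendix. The first is a standard consequence of the Cram\'er--Rao inequality, and the third is a case of \cite{HT}.

\begin{lem}\label{fisher}
Let the law of $Y$ given $X=x$ have Fisher information matrix $\mathcal I(x)$, and assume that $E[g(Y)|X=x]$ can be differentiated under the integral sign. Then
\[
\Var E[g(Y)|X]\le C_P(X)\,E\big[\|\mathcal I(X)\|\Var(g(Y)|X)\big].
\]
\end{lem}

\begin{lem}\label{third}
Let $\Psi$ be a Lipschitz map, $\bar X:=X-EX$ and $T_\beta:=\Cov(\bar X\bar X^{T},\Psi_\beta(X))$. Then $[T]\le C\,C_P(X)^{3/2}\|\nabla\Psi(X)\|_4$.
\end{lem}

\begin{lem}\label{conc}
Let $F$ be a bounded Lipschitz function with values in the symmetric $d\times d$ matrices, and let $q\ge\log d$ be an odd positive integer. With probability at least $1-e^{-q}$,
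\[
\|F(Z)-EF(Z)\|\le5q\,C_P(Z)^{1/2}\,\big\|[\nabla F(Z)]\big\|_{2q}.
\]
\end{lem}

\begin{lem}\label{tv}
Let $g$ be a log-concave probability density with covariance at most $CI$. Let $R$ be smooth, with $ge^{-R}$ log-concave and $\Delta^2:=\int|\nabla R|^2g$ smaller than a suitable constant. Then $ge^{-R}$ is integrable, and after normalization its variation distance to $g$ is at most $C'\Delta$. The constants depend only on $C$.
\end{lem}

\section{Conditional density}

By an affine change of variables, let $X_1$ have mean $0$ and covariance $I$ under $P_K$. Choose $b$ such that $\tilde p(x):=p(x)e^{\langle b,x\rangle}$ is maximal at $0$. Let $\mathfrak n$ be the centered Gaussian density with covariance $I/t_\infty$, where $t_\infty:=e^{(2r+6)\ell}$. Define
\[
e^{-\Omega(y)}:=\int_{nK}\mathfrak n(z-y)e^{-\langle b,z\rangle}dz,\qquad
\nu(dx_1^n)\propto\prod_{i=1}^n\tilde p(x_i)\,e^{-\Omega(s_1^n)}dx_1^n,
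\]
where $dz$ is Lebesgue measure on the affine hull of $nK$. Then $\Omega$ is smooth and $0\le\nabla^2\Omega\le t_\infty I$.

\begin{lem}\label{soft}
The probability measure $\nu$ is well defined. The laws of $X_1^{n-1}$ under $\nu$ and under $P_K$ are at variation distance at most $n^{-r-1}$.
\end{lem}

The proof is in the Appendix. Together with (C), the lemma gives $E_\nu|X_1|^2\le Cd$.

We join $\nu$ to a product measure. For $0\le u\le2$, obtain $\nu_u$ from $\nu$ by replacing $\tilde p$ and $\Omega$ with
\[
p_u(x):=\tilde p(x)e^{-\min(u,1)|x|^2/2},\qquad\Omega_u:=\min(1,2-u)\,\Omega .
\]
Each $\nu_u$ is exchangeable and log-concave. The covariance of $X_1$ under $\nu_u$ is continuous in $u$ and at most $CdI$. Indeed, $E\sum|X_i|^2$ decreases on $[0,1]$, and (A) applies on $[1,2]$.

\emph{From now on, for each $u$, we make the linear change of variables given by the inverse square root of this covariance.} Thus $\Cov X_1=I$ under $\nu_u$, and $0\le\nabla^2\Omega_u\le BI$ with $B=e^{C\ell}$. The index $u$ is often omitted.

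Let $\mathcal F$ be generated by some of the summands and by observations of others in independent Gaussian noise. Given $\mathcal F$, the unrevealed summands have density proportional to $\prod\mu_i(x_i)e^{-\Omega(y+\sum x_i)}$, where the $\mu_i$ are log-concave and $y$ is the sum of the revealed summands. The \emph{potential}
\[
V(y):=-\log\int\prod\mu_i(x_i)\,e^{-\Omega(y+\sum x_i)}dx
\]
is convex by (A). Its gradient is $E[\nabla\Omega|\mathcal F]$ and its Hessian is
\[
H(\mathcal F):=E[\nabla^2\Omega|\mathcal F]-\Cov(\nabla\Omega|\mathcal F),
\]
where $\Omega$ is evaluated at $S_1^n$. Hence $0\le H(\mathcal F)\le BI$. For two such fields $\mathcal F\subset\mathcal G$,
\begin{equation}\label{tower}
H(\mathcal F)=E[H(\mathcal G)|\mathcal F]-\Cov\big(E[\nabla\Omega|\mathcal G]\,\big|\,\mathcal F\big)\le E[H(\mathcal G)|\mathcal F].
\end{equation}

Let $X$ be a block of $M$ summands, and let $Y$ consist of exact or noisy observations of other summands. The score of $Y$ given $X$, with respect to any one summand of $X$, is $E[\nabla\Omega|X]-E[\nabla\Omega|X,Y]$. By (\ref{tower}) and $H\ge0$,
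\begin{equation}\label{info}
\|\mathcal I(X)\|\le M\,E\big[\|H(X,Y)\|\,\big|\,X\big].
\end{equation}

When $\mathcal F$ is generated by $X_1^j$ we write $V_j$ and $H_j$. The density of $X_1^j$ is then proportional to $\prod p_u(x_i)e^{-V_j(s_1^j)}$. For $u=0$,
\begin{equation}\label{crude}
\sup_y|\nabla^hV_j(y)|\le e^{C\ell},\qquad2\le h\le r+1 .
\end{equation}
To see this, return to the coordinates in which $\mathfrak n$ was defined. The function $e^{-V_j}$ is the convolution of $\mathfrak n$ with a log-concave measure. So $t_\infty|y|^2/2-V_j(y)$ is a log-Laplace transform evaluated at $t_\infty y$. Its derivatives of order $h$ are $t_\infty^h$ times the cumulants of a law with Poincar\'e constant at most $1/t_\infty$, and (C) applies.

In the same way, all derivatives of $\Omega$ of order at least two are bounded. Since log-concave laws have exponential moments, this justifies the differentiations under the integral sign made in this paper.

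\section{Curvature of the potential under extreme events}

Put $t_1:=1/(8\kappa)$, $a:=t_1/9$, $\gamma:=a^2/96$ and $t_m:=t_1(1+\gamma)^{m-1}$. Let $N$ be the first index with $t_N\ge6nB/a$, and set
\[
L:=\Big\lfloor\frac{an}{5N}\Big\rfloor,\quad\varepsilon:=\frac Ln,\quad\delta:=\frac a{6L},\quad\eta:=e^{-\ell^4},\quad\lambda_m:=2a-5(m-1)\varepsilon .
\]
Then $N\le C\ell$, $\varepsilon\ge c/\ell$, $\delta\le C\ell/n$, $\delta t_N\ge B$, and $\lambda_m\ge a$ for $m\le N$. Terms of size $e^{C\ell}\eta^{1/4}$ are smaller than any fixed power of $\delta$ and will be absorbed without comment.

\begin{thm}\label{curv}
Assume (\ref{hyp}). For every $u\in[0,2]$ the following hold under $\nu_u$.
\begin{itemize}
\item[(a)] $\|H_j\|_q\le2\delta$ for $j\le L$ and $1\le q\le c\ell^3$.
\item[(b)] $\|\Cov(X_1,X_2)\|\le C/L$.
\item[(c)] For $j<L$, we have $I/9\le\Cov(X_{j+1}|X_1^j)\le3I$ with probability at least $1-e^{-c\ell^3}$.
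\end{itemize}
\end{thm}

The plan is as follows. If the summands are observed with precision $t_N$, the bound $H\le\delta t_N$ is trivial. We lower the precision in stages. Each stage loses a factor $1+\gamma$, which is regained by integrating out $L$ summands, provided that the summands are not all thin in a common direction. Excluding such a direction requires the bound on $H$ in turn. A connectedness argument breaks this circle.

We first record a lemma which will be used twice.

\begin{lem}\label{cross}
Let $j\le L/2$ and work conditionally on $X_1^j$. If $\Cov X_{j+1}\le3I$ and $\|H_L\|_2\le4\delta$, then $\|\Cov(X_{j+1},X_{j+2})\|\le C/L$.
\end{lem}

\begin{proof}
The matrix is symmetric by exchangeability. Let $\rho$ be its quadratic form at a unit vector $v$. Put $M:=L-j-1$ and $g:=\langle X_{j+2}+\dots+X_L,v\rangle$. By Lemma \ref{fisher}, (B), (\ref{info}), the Cauchy--Schwarz inequality and (C),
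\[
(M\rho)^2\le3\Var E[g|X_{j+1}]\le C\delta\Var g\le C\delta M(3+M|\rho|).
\]
Since $\delta M\le1$, this gives $M|\rho|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curv}]
\textbf{Step 1: States.} A state of stage $m\in\{1,\dots,N\}$ is $z=(u,W,y,\theta)$. Here $W\subset\{1,\dots,n\}$ has $n-mL$ elements, $y\in\R^d$ and $\theta\in(\R^d)^W$. It carries the probability measure
\[
\nu_z(dx)\propto\prod_{i\in W}p_u(x_i)e^{\langle\theta_i,x_i\rangle-t_m|x_i|^2/2}\ e^{-\Omega_u(y+\sum_Wx_i)}dx,
\]
whose Poincar\'e constant is at most $1/t_m$. Let $H(z)$ be the Hessian of its potential, and let $H(z;X_G)$ be the Hessian once the summands indexed by $G\subset W$ are also revealed. Put
\[
F(z):=\frac{t_m}n\sum_{i\in W}\Cov_zX_i,
\]
so that $0\le F\le I$. Let $\lambda(z)$ be the smallest eigenvalue of $F(z)$.

For $m<N$ and $G\subset W$ with $|G|=L$, define the \emph{$G$-successor} $z'$ of $z$ as follows. Draw $X$ from $\nu_z$ and independent standard Gaussian vectors $\xi_i$, and set
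\[
W':=W\setminus G,\qquad y':=y+S_G,\qquad\theta_i':=\theta_i+\gamma t_mX_i+\sqrt{\gamma t_m}\,\xi_i\quad(i\in W'),
\]
where $S_G:=\sum_{i\in G}X_i$. This is a state of stage $m+1$. By Bayes' formula, $\nu_{z'}$ is the law of $X_{W'}$ given $(\theta',X_G)$. By dominated convergence, $F$ is continuous in $(u,y,\theta)$ and the law of $z'$ is weakly continuous in $z$.

We construct, by downward induction on $m$, sets $U_m\subset\{\lambda>\lambda_m\}$ of states of stage $m$ such that:
\begin{itemize}
\item[(i)] $U_m$ is open and relatively closed in $\{\lambda>\lambda_m\}$, and contains all the states of that set for which $u=2$;
\item[(ii)] $\|H(z)\|\le\delta t_m$ for $z\in U_m$;
\item[(iii)] $\|H(z;X_i,X_j)\|_4\le3\delta t_m$ under $\nu_z$, for $z\in U_m$ and all $i\ne j$ in $W$.
\end{itemize}
For $m=N$ take $U_N:=\{\lambda>\lambda_N\}$, which works since $B\le\delta t_N$.

\medskip
\textbf{Step 2: Consequences of (iii).} Let $z$ satisfy the inequality in (iii). Choose the unit of length so that $t_m=1$; this leaves $F$ unchanged and divides $H$ by $t_m$. We show that, for $i\ne j$,
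\begin{equation}\label{grad}
\|\Cov_z(X_i,X_j)\|\le3\delta,\qquad\|\nabla_yE_zX_i\|\le3\delta,\qquad[\nabla F(z)]\le\sigma:=\frac C{\varepsilon\sqrt n},
\end{equation}
where the last gradient is taken in the variables $(\theta,y/\sqrt L)$.

Let $\Psi(X_i):=E_z[X_j|X_i]$. Its derivative is minus the covariance, given $X_i$, of $X_j$ with $E_z[\nabla\Omega|X_i,X_j]$. The latter has derivative $H(z;X_i,X_j)$ in $X_j$, and the conditional law of $X_j$ has Poincar\'e constant at most $1$. Therefore
\[
\|\nabla\Psi(X_i)\|^2\le E_z\big[\|H(z;X_i,X_j)\|^2\,\big|\,X_i\big],\qquad\|\nabla\Psi\|_4\le3\delta .
\]
The Poincar\'e inequality for $X_i$ gives the first bound in (\ref{grad}).

Next let $\tilde\Psi(X_i):=E_z[\nabla\Omega|X_i]$. Its derivative is $H(z;X_i)$, so $\|\nabla\tilde\Psi\|_4\le3\delta$ by (\ref{tower}). The second bound follows from $\nabla_yE_zX_i=-\Cov_z(X_i,\tilde\Psi)$.

The derivatives of $\Cov_zX_i$ in $\theta_i$, $\theta_j$ and $y$ are the families of Lemma \ref{third} for the identity map, $\Psi$ and $-\tilde\Psi$ respectively. Their norms are at most $C$, $C\delta$ and $C\delta$. Thus $[\nabla_{\theta_j}F]\le C(1/n+\delta)\le C/L$ for each $j$, and $[\nabla_yF]\le C\delta$. Hence $[\nabla F]^2\le Cn/L^2+CL\delta^2$, which is the third bound.

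\medskip
\textbf{Step 3: A gap.} Suppose that $U_m$ has been constructed, and put
\[
\chi_m:=\mathbf 1_{U_m}\min\big(1,(\lambda-\lambda_m)/\varepsilon\big).
\]
By (i), a path can leave $U_m$ only through $\{\lambda=\lambda_m\}$. So $\chi_m$ is continuous, and locally Lipschitz in $(y,\theta)$.

Let $z'$ be a random state of stage $m$, with $u$ and the index set fixed. Assume that, in the unit $t_m=1$,
\begin{equation}\label{input}
C_P(\theta',y'/\sqrt L)\le C/\varepsilon,\qquad EF(z')\ge(\lambda_m+3\varepsilon)I .
\end{equation}
We claim that
\begin{equation}\label{gap}
E\chi_m(z')\ge1-2\eta\ \text{ or }\ u=2\quad\Longrightarrow\quad E\chi_m(z')\ge1-\eta .
\end{equation}

Let $\tilde F:=\chi_m\,(F-\lambda_mI)$. Since $|\nabla\lambda|\le[\nabla F]$ and $\tilde F$ vanishes off $U_m$, (\ref{grad}) gives $[\nabla\tilde F]\le2\sigma/\varepsilon$ almost everywhere. Apply Lemma \ref{conc} with the first odd $q\ge\ell^4$. With probability at least $1-\eta$,
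\[
\|\tilde F-E\tilde F\|\le C\ell^4\varepsilon^{-5/2}n^{-1/2}\le\varepsilon,
\]
where the last inequality is (\ref{hyp}). If $E\chi_m\ge1-2\eta$, then $E\tilde F\ge(3\varepsilon-2\eta)I\ge2\varepsilon I$. So $\tilde F\ge\varepsilon I$ on the above event, which forces $\chi_m=1$.

If $u=2$, all Hessians vanish and (\ref{grad}) holds at every state. Lemma \ref{conc}, applied to $F$ itself, gives $\lambda(z')\ge\lambda_m+\varepsilon$ with probability at least $1-\eta$. Then $\chi_m=1$ by (i). This proves (\ref{gap}).

\medskip
\textbf{Step 4: Construction of $U_m$ from $U_{m+1}$.} For a state $z$ of stage $m$ let $\varphi_G(z):=E\chi_{m+1}(z')$, where $z'$ is the $G$-successor. This function is continuous. Assume that $\lambda(z)>\lambda_m$, and that $\varphi_G(z)\ge1-2\eta$ or $u=2$. We check (\ref{input}) at stage $m+1$.

The Poincar\'e constant in (\ref{input}) is bounded by $C$, by (A) and the definition of $z'$. To bound $EF(z')$, we reveal first $\theta'$ and then $X_G$.

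Let $f$ be a linear function of $X$, and put $g:=E[f|\theta']$ and $f_1:=E[g|X]$. The Fisher information of $\theta'$ is at most $\gamma t_m$, so Lemma \ref{fisher} gives $\Var f_1\le\gamma(\Var g-\Var f_1)$. Also $\Var g=\Cov(f,f_1)$. It follows that $\Var g\le\frac\gamma{1+\gamma}\Var f$, that is,
\[
t_{m+1}E\Cov(X_i|\theta')\ge t_m\Cov_zX_i .
\]

Given $\theta'$, the vector $S_G$ has Poincar\'e constant at most $L/t_m$. The derivative of $E_{z'}X_i$ in $y'$ has norm at most $3\delta$ on $U_{m+1}$ and at most $B/t_1$ everywhere; it vanishes if $u=2$. Revealing $X_G$ therefore lowers $t_{m+1}E\Cov(X_i|\theta')$ by at most $CL\delta^2I\le\varepsilon I$.

Dropping the $L$ terms indexed by $G$ lowers $F$ by at most $\varepsilon I$. Altogether $EF(z')\ge F(z)-2\varepsilon I\ge(\lambda_{m+1}+3\varepsilon)I$, and (\ref{input}) holds.

By (\ref{gap}), the two sets
\[
\{\lambda>\lambda_m,\ \varphi_G>1-2\eta\text{ for all }G\}\quad\text{and}\quad\{\lambda>\lambda_m,\ \varphi_G\ge1-\eta\text{ for all }G\}
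\]
coincide. Call this set $U_m$. The first description shows that it is open, and the second that it is relatively closed. The case $u=2$ of (\ref{gap}) completes (i).

\medskip
\textbf{Step 5: Proof of (ii) and (iii).} Let $z\in U_m$ and take the unit $t_m=1$. Every successor lies in $U_{m+1}$ with probability at least $1-\eta$. By (\ref{tower}) and (ii) at stage $m+1$, for every $G$,
\begin{equation}\label{loss}
\|H(z;X_G)\|_4\le\|H(z')\|_4\le(1+2\gamma)\delta .
\end{equation}
Choosing $G\ni i,j$ and using (\ref{tower}) again proves (iii). Hence (\ref{grad}) holds at $z$.

Suppose that $\langle H(z)v,v\rangle>\delta$ for some unit vector $v$. Let $G$ consist of the $L$ indices with the largest $\Var_z\langle X_i,v\rangle$. Since $\lambda(z)\ge a$, (\ref{grad}) gives
\[
\Var_z\langle S_G,v\rangle\ge aL-3\delta L^2=aL/2 .
\]
Let $f(S_G):=E_z[\langle\nabla\Omega,v\rangle|X_G]$ and $H':=H(z;X_G)$, so that $\nabla f=H'v$. By (\ref{tower}),
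\begin{equation}\label{gain}
\delta<\langle H(z)v,v\rangle=E\langle H'v,v\rangle-\Var f .
\end{equation}
In particular $E\langle H'v,v\rangle>\delta$. Together with (\ref{loss}) this yields
\[
E|\nabla f-\delta v|^2\le(1+2\gamma)^2\delta^2-\delta^2\le8\gamma\delta^2 .
\]
As $C_P(S_G)\le L$, we obtain $\Var(f-\delta\langle S_G,v\rangle)\le8\gamma\delta^2L\le a\delta^2L/8$. The triangle inequality then gives
\[
\Var f\ge a\delta^2L/8=2\gamma\delta .
\]
By (\ref{loss}), the right side of (\ref{gain}) is thus at most $\delta$. This contradiction proves (ii) and completes the induction.

\medskip
\textbf{Step 6: Entering the first stage.} Draw $X_1^n$ from $\nu_u$. Let $z'$ be the state of stage $1$ with $y'=S_1^L$ and $\theta'_i=t_1X_i+\sqrt{t_1}\xi_i$ for $i>L$. The function $\varphi(u):=E\chi_1(z')$ is continuous. Assume that $\varphi(u)\ge1-2\eta$ or $u=2$. We check (\ref{input}) once more.

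By (ii) and (\ref{tower}), $\|H_L\|_2\le4\delta$. Lemma \ref{cross} with $j=0$ gives $\|\Cov X_1^n\|\le C/\varepsilon$. The first part of (\ref{input}) follows from (B).

Let $Y:=(\theta',X_1^L)$. By (\ref{info}), its Fisher information about $X_n$ has norm at most $t_1+E[\|H(z';X_n)\|\,|X_n]$. By (iii), the second term has $L^2$ norm at most $4\delta$. For a unit vector $v$, put $f:=\langle X_n-EX_n,v\rangle$ and $g:=E[f|Y]$. Then $\|g\|_4\le C$, and Lemma \ref{fisher} gives
\[
(\Var g)^2=\Cov\big(f,E[g|X_n]\big)^2\le\Var E[g|X_n]\le\kappa(t_1+C\delta)\le1/4 .
\]
So $E\Cov(X_n|Y)\ge I/2$. Hence $EF(z')\ge t_1I/3=3aI$, which gives the second part of (\ref{input}).

By (\ref{gap}), $\varphi(2)\ge1-\eta$ and $\varphi$ takes no value in $[1-2\eta,1-\eta)$. By continuity, $\varphi\ge1-\eta$ on all of $[0,2]$.

It follows that $\|H_j\|_q\le\|H(z')\|_q\le\delta+B\eta^{1/q}$ for $j\le L$, which proves (a). Lemma \ref{cross} then gives (b). By exchangeability,
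\[
\Cov(X_{j+1}|X_1^j)\ge t_1^{-1}E[F(z')|X_1^j]\ge\tfrac29\,P(z'\in U_1|X_1^j)\,I .
\]
The lower bound in (c) follows from Markov's inequality.

\medskip
\textbf{Step 7: The upper bound in (c).} Let $1\le j<L$ and $A(y):=\Cov(X_{j+1}|S_1^j=y)$. Put
\[
\chi:=\min\big(1,(4-\|A\|)_+\big),\qquad\tilde A:=\chi\,(4I-A).
\]
Where $\|A\|\le4$, Lemma \ref{third} and (B) give $[\nabla A]^4\le CE[\|H_{j+1}\|^4|S_1^j]$. By (a), $\|[\nabla\tilde A]\|_{2q}\le C\delta$ for some odd $q$ of order $\ell^3$. By (b) and (B), $C_P(S_1^j)\le CL$. Since $Cq\sqrt L\,\delta\le1$, Lemma \ref{conc} gives $\|\tilde A-E\tilde A\|\le1$ with probability at least $1-e^{-q}$.

If $E\chi\ge3/4$, then $E\tilde A\ge3I-EA\ge2I$. On the above event $\tilde A\ge I$, so that $\|A\|\le3$ and $\chi=1$. Thus $E\chi\ge3/4$ implies $E\chi\ge1-e^{-q}$. Now $E\chi$ is continuous in $u$, and equals $1$ at $u=2$, where $A=I$. Hence $E\chi\ge3/4$ for all $u$, and (c) follows.
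\end{proof}

\section{Gibbs conditional principles under extreme events}

In this section $u=0$. By Theorem \ref{curv}(b), every block of at most $L$ summands has covariance at most $CI$ under $\nu$. By (B), its Poincar\'e constant is at most $C$.

\subsection{Asymptotic independence}

Here $r=1$, so all constants are universal.

\begin{thm}\label{indep}
Let $p$ be log-concave, let $K$ be a convex set meeting the interior of its support, and assume (\ref{hyp}). For $k\le n/2$ and all measurable $f,g:(\R^d)^k\to[-1,1]$,
\[
\big|\Cov_{P_K}\big(f(X_1^k),g(X_{k+1}^{2k})\big)\big|\le C\,\frac{k\ell}n .
\]
\end{thm}

\begin{proof}
By Lemma \ref{soft} we may work under $\nu$. The covariance is a symmetric bilinear form in $(f,g)$, so by polarization we may take $g=f$. Call it $\rho$.

Let $m:=\lfloor cL/k\rfloor$ with $c$ small, and $M:=mk$. We may assume $m\ge2$, since the claim is trivial otherwise. Split each of $X_1^M$ and $X_{M+1}^{2M}$ into $m$ blocks of length $k$. Let $Z$ and $Z'$ be the respective sums of $f$ over these blocks.

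By (\ref{info}), Theorem \ref{curv}(a) and Markov's inequality, the Fisher information of $X_{M+1}^{2M}$ about $X_1^M$ is at most $4M\delta$ outside an event of probability $e^{-c\ell^3}$. It is always at most $MB$. Lemma \ref{fisher} gives
\[
\Var E[Z'|X_1^M]\le CM\delta\Var Z+n^{-2}\le\tfrac14\Var Z+n^{-2}.
\]
Since $|Z|\le n$, it follows that
\[
m^2\rho=\Cov(Z,Z')\le\tfrac12\Var Z+1,\qquad\text{while}\qquad0\le\Var Z\le m+m(m-1)\rho .
\]
These inequalities give $|\rho|\le3/m\le Ck\ell/n$.
\end{proof}

\begin{cor}
Under the same hypotheses, for all Borel sets $A_1,\dots,A_k$ and all measurable $f:\R^d\to[-1,1]$,
\[
\Big|P_K\Big(\bigcap_{i=1}^k\{X_i\in A_i\}\Big)-\prod_{i=1}^kP_K(X_1\in A_i)\Big|\le C\frac{k\ell^2}n,\qquad
\Var_{P_K}\Big(\frac1n\sum_{i=1}^nf(X_i)\Big)\le C\frac\ell n .
\]
\end{cor}

\begin{proof}
The supremum $e(k)$ of the first difference is nondecreasing in $k$. It satisfies $e(1)=0$ and $e(2k)\le2e(k)+Ck\ell/n$, which gives the first bound. The second follows from the case $k=1$ of the theorem.
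\end{proof}

\subsection{The local form of the principle}

To identify the conditional density we need the higher derivatives of the potential.

\begin{prop}\label{high}
Assume (\ref{hyp}) and $k\le cn/\ell^2$. Then
\[
E_\nu|\nabla^{r+1}V_k(S_1^k)|^2\le Cd\,(\ell^2/n)^{r+1}.
\]
\end{prop}

\begin{proof}
For $1\le j<h$, a symmetric tensor $T$ of order $h$ defines a linear map $M\mapsto T[M]$ from $(\R^d)^{\otimes j}$ to $(\R^d)^{\otimes(h-j)}$. Let $\|T\|_*$ be the largest of the operator norms of these maps. The case $j=1$ shows that $|T|\le\sqrt d\,\|T\|_*$.

\medskip
\textbf{Step 1: Good sets.} Let $N':=\lceil C_1\ell\rceil$, where $C_1$ is large and depends only on $r$. Put $J:=\lfloor L/(2N'+2)\rfloor$ and $\omega:=4J\delta$. Then $J\ge cn/\ell^2$ and $c/n\le\omega\le1/\ell$. The constant in the statement is chosen so that $k\le J$.

For $0\le i\le N'$ put
\[
j_i:=k+iJ\le L/2,\qquad Y_i:=S_1^{j_i}/\sqrt J,\qquad v_i(y):=V_{j_i}(\sqrt Jy).
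\]
The sequence $(Y_i)$ is a Markov chain. Given $Y_i=y$, its increment $Z$ has law
\begin{equation}\label{kernel}
e^{v_i(y)-v_{i+1}(y+\zeta)}\mu(d\zeta),
\end{equation}
where $\mu$ does not depend on $y$.

Let $\Gamma_i$ be the set of $y$ such that, given $Y_i=y$, we have $I/9\le\Cov X_{j_i+1}\le3I$ and $\|H_L\|_2\le4\delta$. By Theorem \ref{curv}, $P(Y_i\notin\Gamma_i)\le e^{-c\ell^3}$. For $y\in\Gamma_i$, (\ref{tower}), Lemma \ref{cross} and (B) give
\[
\|\nabla^2v_i(y)\|\le\omega,\qquad I/10\le\Cov Z\le4I,\qquad C_P(Z)\le4\kappa .
\]

Put $\Gamma'_{N'}:=\Gamma_{N'}$ and, going downwards,
\[
\Gamma_i':=\big\{y\in\Gamma_i:\ P(Y_{i+1}\notin\Gamma'_{i+1}|Y_i=y)\le e^{-\ell^{3/2}}\big\}.
\]
Applying Markov's inequality $N'$ times gives $P(Y_0\notin\Gamma'_0)\le e^{-c\ell^3}$, with a smaller $c$.

Let $b_h(i):=\sup_{\Gamma_i'}\|\nabla^hv_i\|_*$, so that $b_2(i)\le\omega$. We shall prove the following for $3\le h\le r+1$. If $b_2,\dots,b_{h-1}$ are at most $C\omega$ at levels $i$ and $i+1$, then
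\begin{equation}\label{rec}
b_h(i)\le(1-c)\,b_h(i+1)+C\omega .
\end{equation}

Fix $y\in\Gamma'_i$ and condition on $Y_i=y$. Write $v:=v_{i+1}(y+\cdot)$, $\bar v:=v_i(y+\cdot)$ and $b_j:=b_j(i+1)$. By (\ref{crude}) and (C), the random tensors below have moments of any fixed order bounded by $e^{C\ell}$. The event $\{y+Z\notin\Gamma'_{i+1}\}$ therefore contributes at most $e^{C\ell-c\ell^{3/2}}\le\omega^2$ to each estimate.

\medskip
\textbf{Step 2: Likelihood ratios.} Put
\[
\Lambda_x:=\exp\{-v(Z+x)+v(Z)+\bar v(x)-\bar v(0)\}.
\]
By (\ref{kernel}), $E\Lambda_x=1$. Let $\Lambda^{(j)}$ be the symmetric Taylor coefficient of order $j$ of $\Lambda_x$ at $x=0$. It is centered for $j\ge1$.

Let $e_j:=\sup_{|M|=1}\|\langle\Lambda^{(j)},M\rangle\|_2$, with $e_0=1$. If $M$ has order larger than $j$, summing over the free indices shows that the partial contraction satisfies $E|\langle\Lambda^{(j)},M\rangle|^2\le e_j^2|M|^2$.

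We have $\nabla_Z\Lambda_x=-\Lambda_x\,(\nabla v(Z+x)-\nabla v(Z))$. Hence, for symmetric $M$ of order $j$,
\[
\nabla_Z\langle\Lambda^{(j)},M\rangle=-\sum_{m=1}^j\frac1{m!}\nabla^{m+1}v(Z)\big[\langle\Lambda^{(j-m)},M\rangle\big].
\]
The Poincar\'e inequality gives $e_j\le C\sum_{m=1}^jb_{m+1}e_{j-m}+\omega^2$. By induction,
\begin{equation}\label{ej}
e_j\le C\omega\quad(1\le j\le h-2),\qquad e_{h-1}\le C(b_h+\omega).
\end{equation}

\medskip
\textbf{Step 3: Linearization.} Let
\[
D(x,w):=v(Z+x+w)-v(Z+x)-v(Z+w)+v(Z),
\]
and let $\bar D$ be the same difference for $\bar v$ at $0$. From (\ref{kernel}),
\[
e^{-\bar D(x,w)}=E\big[\Lambda_x\Lambda_we^{-D(x,w)}\big].
\]
We compare the Taylor coefficients of bidegree $(j,j')$ in $(x,w)$, where $j,j'\ge1$ and $j+j'=h$. They are regarded as operators between spaces of symmetric tensors. The operator norm is submultiplicative for products of such coefficients, since a product is a compression of a tensor product.

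The function $D$ vanishes when $x=0$ or $w=0$. For $m,m'\ge1$, its coefficient of bidegree $(m,m')$ is $\nabla^{m+m'}v(Z)/(m!\,m'!)$. The same holds for $\bar D$. The coefficient on the left is therefore $-\nabla^h\bar v(0)/(j!\,j'!)+O(\omega^2)$.

On the right, sort the terms by the degrees $(m,m')$ taken from $\Lambda_x$ and $\Lambda_w$.
\begin{itemize}
\item The term $(0,0)$ is $-E\nabla^hv(Z)/(j!\,j'!)+O(\omega^2)$.
\item The term $(j,j')$ has norm at most $e_je_{j'}\le C\omega(b_h+\omega)$, by (\ref{ej}) and $h\ge3$.
\item Any other nonzero term has $m<j$ and $m'<j'$, and involves derivatives of $v$ of order less than $h$. By the Cauchy--Schwarz inequality its norm is at most $C\omega e_me_{m'}+\omega^2\le C\omega^2$.
\end{itemize}
Consequently
\begin{equation}\label{lin}
\|\nabla^h\bar v(0)-E\nabla^hv(Z)\|_*\le C\omega(b_h+\omega).
\end{equation}

\medskip
\textbf{Step 4: Contraction.} By transposition, in computing $\|E\nabla^hv(Z)\|_*$ it suffices to consider unit tensors $M$ of order $j\le h-2$. Let $f:=\nabla^{h-1}v(Z)[M]$ and $T:=E\nabla f=E\nabla^hv(Z)[M]$. Then $E|f|^2\le C\omega^2$ and $E|\nabla f|^2\le(b_h+\omega)^2$.

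Apply the Poincar\'e inequality to each component of $f-TZ$. Since $\Cov Z\ge I/10$,
\[
|T|^2/10\le2E|f|^2+8\kappa\big(E|\nabla f|^2-|T|^2\big).
\]
So $|T|\le(1-2c)b_h+C\omega$. Together with (\ref{lin}) and $\omega\le1/\ell$, this proves (\ref{rec}).

Starting from (\ref{crude}), $C\ell$ applications of (\ref{rec}) bring $b_h$ below $C\omega$, and it stays there at all lower levels. Do this successively for $h=3,\dots,r+1$. For $C_1$ large, we obtain $b_{r+1}(0)\le C\omega\le1$. Thus $|\nabla^{r+1}V_k(S_1^k)|^2\le dJ^{-r-1}$ when $Y_0\in\Gamma_0'$. The complementary event is negligible by (\ref{crude}).
\end{proof}

Put
\[
\Delta_r:=\sqrt d\,\big(k\ell^2/n\big)^{(r+1)/2}.
\]

\begin{thm}\label{poly}
Let $p$ be log-concave, let $K$ be a convex set meeting the interior of its support, and assume (\ref{hyp}) and $k\le cn/\ell^2$. There are a polynomial $Q$ of degree at most $r$ and a smooth function $R$ on $\R^d$ such that
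\[
g(x_1^k):=\prod_{i=1}^kp(x_i)\,\exp\{Q(s_1^k)+R(s_1^k)\}
\]
is a log-concave probability density, and
\begin{equation}\label{sob}
d_{TV}(p_K,g)\le n^{-r-1},\qquad\int\big(R^2+k\langle\Sigma\nabla R,\nabla R\rangle\big)\,g\le C\Delta_r^2 .
\end{equation}
Here $\Sigma$ is the covariance of $x_1$ under $g$. In particular
\begin{equation}\label{typ}
E_{P_K}\min\Big(1,\Big|\log\frac{p_K(X_1^k)}{\prod_{i\le k}p(X_i)}-Q(S_1^k)\Big|\Big)\le C\Delta_r .
\end{equation}
If $r\le2$, then $Q$ is concave.
\end{thm}

\begin{proof}
Let $g$ be the density of $X_1^k$ under $\nu$, so that $\Sigma=I$ in our coordinates. The first bound is Lemma \ref{soft}. The logarithm of $g/\prod p(x_i)$ is an affine function of $s_1^k$ minus $V_k(s_1^k)$.

Choose the coefficients of $Q$, from degree $r$ downwards, so that the remainder $R$ satisfies $E\nabla^jR(S_1^k)=0$ for $0\le j\le r$. For $r=2$ this gives $\nabla^2Q=-EH_k\le0$. Since $C_P(S_1^k)\le Ck$,
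\[
E|\nabla^jR|^2\le Ck\,E|\nabla^{j+1}R|^2,\qquad0\le j\le r .
\]
As $\nabla^{r+1}R=-\nabla^{r+1}V_k$, Proposition \ref{high} gives (\ref{sob}).

Finally, $\min(1,|\log x|)\le2|1-x|$ for $x\ge0$. Hence $E_{P_K}\min(1,|\log(g/p_K)|)\le4\,d_{TV}(p_K,g)$, and (\ref{typ}) follows from (\ref{sob}).
\end{proof}

\subsection{Gibbs principle in variation norm}

A tilt by a polynomial of degree three or more need not be integrable, which is why (\ref{typ}) is stated on typical samples. For the classical tilt and for the Gaussian factor the approximation is global.

\begin{cor}
Let $r\in\{1,2\}$. Under the hypotheses of Theorem \ref{poly}, there is a concave polynomial $Q$ of degree at most $r$ such that $\prod p(x_i)e^{Q(s_1^k)}$ is a probability density at variation distance at most $C\Delta_r$ from $p_K$. For $r=1$ it is the law of $k$ independent vectors drawn from one exponential tilt of $p$.
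\end{cor}

\begin{proof}
If $\Delta_r\ge c$, take $Q=0$. Otherwise apply Lemma \ref{tv} to $g$ and to the function $x_1^k\mapsto R(s_1^k)$, whose squared gradient is $k|\nabla R|^2$.
\end{proof}

For the log-concave densities in \cite{BC}, this gives approximation by a tilted product law with error $O(k\log^2n/n)$. It holds for the point condition and for the exceedance, whatever the sequence $a_n$.

\subsection{Sharpness}

\begin{ex}
Let $p$ be standard Gaussian, $d=1$ and $K=\{0\}$. The sums of two disjoint blocks of length $k$ have correlation $-k/(n-k)$. Their signs have covariance $-\frac2\pi\arcsin\frac k{n-k}$. So Theorem \ref{indep} is optimal up to the factor $\ell$.
\end{ex}

\begin{ex}
Let $\psi$ be the logarithm of the standard normal distribution function. As in (\ref{crude}), its derivatives of order at least two are bounded. Choose $\tau$ with $\psi^{(r+1)}(-\tau)\ne0$. Let $p$ be standard Gaussian on $\R^d$, $K:=[\tau/\sqrt n,\infty)^d$ and $k\le cn$.

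Under $P_K$ the coordinates $\zeta_\beta$ of $S_1^k/\sqrt k$ are i.i.d. Their density is at most $C$ times the normal one, and tends to it as $k/n\to0$. Up to a constant, the logarithm in (\ref{typ}) equals
\[
\sum_{\beta=1}^d\psi\Big(\frac{\sqrt k\,\zeta_\beta-\tau\sqrt n}{\sqrt{n-k}}\Big).
\]
Put $\Delta:=\sqrt d\,(k/n)^{(r+1)/2}$. By Taylor's formula, the logarithm is a polynomial $Q_1$ of degree $r+1$ plus a centered remainder with variance at most $C\Delta^2k/n$.

Let $\pi$ be the orthonormal polynomial of degree $r+1$ for the law of $\zeta_1$. Every $Q$ of degree at most $r$ is orthogonal to $\sum_\beta\pi(\zeta_\beta)$, so $\|Q_1-Q\|_2\ge c\Delta$. Under a log-concave law, a polynomial of degree $r+1$ exceeds $c$ times its $L^2$ norm in absolute value with probability at least $1/2$, by \cite{CW}. Chebyshev's inequality controls the remainder. The left side of (\ref{typ}) is therefore at least $c\min(1,\Delta)$ for every $Q$. So (\ref{typ}) is optimal up to the power of $\ell$.
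\end{ex}

\begin{ex}\label{common}
Consider the density proportional to $\exp(-\max_i|x_i|)$ on $(\R^d)^n$. It is exchangeable and log-concave, with uncorrelated coordinates. It can be sampled by drawing $T$ from the Gamma law with shape $nd+1$, and then the $X_i$ independently and uniformly in the ball of radius $T$. The fluctuations of $\log T$ are of order $(nd)^{-1/2}$, while $\log(|X_i|/T)$ is of order $1/d$. If $d/n\to\infty$, the events that $|X_1|$ and $|X_2|$ exceed their median coincide asymptotically. Thus Theorem \ref{indep} does not extend to all exchangeable log-concave laws.
\end{ex}

\begin{rem}
The exponent $15$ has not been optimized. We do not know whether Theorem \ref{indep} holds with no restriction on $d$ and no logarithm. Exact log-concavity is used throughout, so the small perturbations of the density allowed in \cite{BC} are not covered. The coefficients of $Q$ are determined by averages of derivatives of $V_k$, and we give no closed formula for them.
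\end{rem}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{fisher}]
The gradient of $x\mapsto E[g(Y)|X=x]$ is the conditional covariance of $g(Y)$ with the score. Its squared norm is at most $\|\mathcal I(x)\|\Var(g(Y)|X=x)$. Apply the Poincar\'e inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{third}]
Let $\alpha:=C_P(X)$, center $\Psi$, and take $|v|=1$ and a matrix $M$ with $|M|=1$. The Poincar\'e inequality gives $E|M\Psi|^2\le\alpha\|\nabla\Psi\|_2^2$ and $E|M^T\bar X|^4\le5\alpha^2$. It also gives
\[
\Var\langle\bar X,M\Psi\rangle\le2\alpha E\big(|M\Psi|^2+\|\nabla\Psi\|^2|M^T\bar X|^2\big)\le C\alpha^2\|\nabla\Psi\|_4^2 .
\]
Hence $E[\langle\bar X,v\rangle\langle\bar X,M\Psi\rangle]\le C\alpha^{3/2}\|\nabla\Psi\|_4$. The supremum of the left side over $M$ and $v$ is $[T]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conc}]
We follow \cite{HT}. Let $Z'$ be an independent copy of $Z$, $\alpha:=C_P(Z)$ and $D:=F(Z)-F(Z')$. Since $q$ is odd, $ED^q=0$. For real $x\ne y$,
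\[
\Big(\frac{x^q-y^q}{x-y}\Big)^2\le\frac{q^2}2\big(x^{2q-2}+y^{2q-2}\big).
\]
In an eigenbasis of $D$ this gives $|\partial_\beta(D^q)|^2\le q^2\tr\big(D^{2q-2}(\partial_\beta D)^2\big)$. Apply the Poincar\'e inequality for $(Z,Z')$ to each entry of $D^q$, and then H\"older's inequality:
\[
E\tr D^{2q}\le2\alpha q^2E\big([\nabla F]^2\tr D^{2q-2}\big)\le2\alpha q^2d^{1/q}\big\|[\nabla F]\big\|_{2q}^2\big(E\tr D^{2q}\big)^{1-1/q}.
\]
By Jensen's inequality, $\|F-EF\|_{2q}\le\sqrt{2e\alpha}\,q\,\|[\nabla F]\|_{2q}$. Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tv}]
Fix a ball of $g$-mass at least $1/2$. For $\tau\in[0,1]$, let $g_\tau$ be the normalized restriction of $ge^{-\tau R}$ to this ball. It is log-concave. With $f:=(g_0/g_\tau)^{1/2}$, (B) gives
\[
d_{TV}(g_0,g_\tau)^2\le1-\Big(\int fg_\tau\Big)^2=\Var_{g_\tau}f\le\kappa\|\Cov g_\tau\|\,\Delta^2/2 .
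\]
If $d_{TV}(g_0,g_\tau)\le1/10$, Chebyshev's inequality for $g_0$ and (C) bound $\|\Cov g_\tau\|$ by a constant. Then $d_{TV}(g_0,g_\tau)\le C'\Delta<1/10$. By continuity this holds up to $\tau=1$.

Now let the radius tend to infinity. If $ge^{-R}$ were not integrable, the distance would tend to $1$. So it is integrable, and the bound passes to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{soft}]
We use two facts on centered log-concave densities $f$ in dimension $m$. First, $\sup f\le e^mf(0)$, by \cite{Fr}. Second, if the covariance is $I$, then $f(w)\ge2^{-m}f(0)$ for $|w|\le1/9$, by \cite[Theorem 5.14]{LV}.

The density $f$ of $X_1$ under $P_K$ is $\tilde p$ times a log-concave function. Hence, for $|w|\le1/9$,
\[
\frac{\tilde p(w)}{\tilde p(0)}\ge\frac{\tilde p(w)\tilde p(-w)}{\tilde p(0)^2}\ge\frac{f(w)f(-w)}{f(0)^2}\ge4^{-d}.
\]

The space $\mathcal E$ is linear, since it contains the barycenter $0$ of $P_K$. On $\mathcal E\times\R^d$ define the log-concave function
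\[
M(x,w)\propto\prod_{i<n}\tilde p(x_i)\ \tilde p(x_n-w)\,e^{-\langle b,s_1^n\rangle}\mathbf 1_K(s_1^n/n),
\]
normalized so that $M(\cdot,0)$ is the density of $P_K$. A translation of $x_n$ shows that the law of $X_1^{n-1}$ under $\nu$ is the normalized marginal of $M(x,w)\mathfrak n(w)$.

For $|w|\le1/9$ we have $M(0,w)\ge e^{-3nd}\sup M(\cdot,0)$. So for $0<\tau<1$ and $|w|\le\tau/9$,
\[
M((1-\tau)x,w)\ge M(x,0)^{1-\tau}M(0,w/\tau)^\tau\ge e^{-3nd\tau}M(x,0).
\]
Taking $\tau=9|w|$, we see that $M(\cdot,w)$ and $M(\cdot,0)$ have a common minorant of mass at least $1-36nd|w|$. This is trivially true when $|w|\ge1/9$.

The function $w\mapsto\int M(x,w)dx$ is log-concave, equals $1$ at $0$, and is at least $1-36nd|w|$. It is therefore at most $e^{36nd|w|}$ everywhere. It follows that
\[
\int|M(x,w)-M(x,0)|\,dx\le Cnd|w|\,e^{36nd|w|}.
\]
The integral of the right side against $\mathfrak n$ is at most $Cnd\sqrt{d/t_\infty}\le Cn^{-r-2}$. This proves both assertions.
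\end{proof}

\end{document}
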